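# A Short Proof of the 4/3 Reduction from Partial to Prize-Collecting Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *generalized partial cover*, sets have costs, elements have profits, and we look for a cheapest collection of sets that covers a prescribed amount of profit. In the *prize-collecting* version, elements may be left uncovered at a penalty. Könemann, Parekh and Segev showed that a Lagrangian multiplier preserving $r$-approximation for the second problem gives a $(\frac43+\epsilon)r$-approximation for the first, in time polynomial in the input length and $|\mathcal S|^{1/\epsilon}$, where $\mathcal S$ is the family of sets.

We give a short, self-contained proof that has no accuracy parameter, and that yields the factor $\frac43 r$ itself in polynomial time. As in the original proof, the prize-collecting algorithm must remain applicable when the sets above a cost threshold are discarded. The constant $\frac43$ comes from the inequality $\alpha(1-\alpha)\le\frac14$, and all error terms are paid for by guessing four sets.

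**Keywords:** Partial cover, prize-collecting cover, approximation algorithms, Lagrangian relaxation.

## 1 Introduction

An instance of *generalized partial cover* is specified by a ground set $U$, a family $\mathcal S\subseteq 2^U$, non-negative rational costs $c(S)$ and profits $p(e)$, and a bound $P$. For $\mathcal X\subseteq\mathcal S$, write $c(\mathcal X)$ for its total cost and $p(\mathcal X)$ for the total profit of the elements it covers. We call $\mathcal X$ *feasible* if $p(\mathcal X)\ge P$. We assume that a feasible collection exists, and denote the least cost of one by OPT.

Könemann, Parekh and Segev [6] reduced this problem to its prize-collecting counterpart, and thereby handled many covering problems at once. Their argument extends the work of Levin and Segev [8] and of Golovin, Nagarajan and Singh [2] on partial multicut, within the Lagrangian framework of Jain and Vazirani [4]. Mestre [9] later proved that their factor $\frac43$ cannot be improved by algorithms that only vary the Lagrange multiplier and combine the returned sets. The purpose of this paper is to simplify the proof of the upper bound.

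### 1.1 The reduction

**Preliminaries.** Given penalties $\pi:U\to\mathbb Q_{\ge0}$, let $\Pi(\mathcal X)$ be the total penalty of the elements that $\mathcal X$ does not cover. A polynomial-time algorithm is *$r$-LMP* (Lagrangian multiplier preserving) on $(U,\mathcal S,c)$ if, for every $\pi$, its output $\mathcal X\subseteq\mathcal S$ satisfies

$$c(\mathcal X)+r\,\Pi(\mathcal X)\le r\big(c(\mathcal Y)+\Pi(\mathcal Y)\big)\qquad\text{for all }\mathcal Y\subseteq\mathcal S. \tag{1.1}$$

A *truncation* of $(U,\mathcal S,c)$ is a system $(U,\mathcal S_{\le\tau},c)$, where $\mathcal S_{\le\tau}=\{S\in\mathcal S:c(S)\le\tau\}$.

**The main result.** Section 2 establishes the following.

**Theorem 1.** *Let $r\ge1$, and suppose that we have an algorithm that is $r$-LMP on $(U,\mathcal S,c)$ and on its truncations. Then, for every generalized partial cover instance on $(U,\mathcal S,c)$, a feasible solution of cost at most $\frac43r\cdot\mathrm{OPT}$ can be found in time polynomial in the input length.*

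This gives the guarantee of [6, Theorem 1] for all $\epsilon>0$ at once, with a running time that does not depend on $\epsilon$.

The statement in [6] leaves the clause about truncations implicit. Its proof relies on it, since it discards the sets above a cost threshold before calling the LMP algorithm [6, Section 2.1]. The clause is automatic when the algorithm accepts arbitrary costs on $(U,\mathcal S)$, as it does in the applications. Indeed, by (1.1) with $\mathcal Y=\emptyset$, a set is never picked once its cost is raised above $r\sum_e\pi(e)$.

### 1.2 Simplifying the analysis

We keep the algorithmic ingredients of [6]: a search for the multiplier, a greedy completion of an infeasible solution, and a guess of expensive sets. Lemmas 2 and 3 below are shortened forms of their Lemmas 3 and 4. The proof becomes simpler in two places.

First, the factor $\frac43$ is obtained in [6] by solving a max-min problem in two variables, with a case distinction at $\sqrt\epsilon$ and a subsequent rescaling of $\epsilon$. We replace all of this by one weighted average, inequality (2.2). The quadratic $1-\alpha+\alpha^2$, which appears in [6] as the outcome of the optimization, is here just the sum of the two weights.

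Second, the proof in [6] begins by guessing $\lfloor1/\epsilon\rfloor$ sets, so as to make every remaining set negligible, and then carries $\epsilon$ through each estimate. We never need the sets to be negligible. We prove an additive bound for all instances and guess only at the end. Guessed sets are bought at factor $1$ rather than $\frac43r$, and the saving on four of them covers the whole additive term.

Charging an overshoot to a few guessed items is a known device. It is used by Khuller, Moss and Naor [5] for budgeted coverage, and by Kulik, Shachnai and Tamir [7] in Lagrangian maximization. The closest instance we know is due to Chekuri, Quanrud and Zhang [1, Theorem 3.3], who apply it to the LP-based partial cover algorithm of Inamdar and Varadarajan [3].

## 2 The Algorithm and Its Analysis

Subsections 2.1–2.4 use an $r$-LMP algorithm on $(U,\mathcal S,c)$ alone, and approximate OPT up to an additive term in $c_{\max}=\max_{S\in\mathcal S}c(S)$. Subsection 2.5 removes this term.

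### 2.1 Preliminaries

By scaling, we take the costs, the profits and $P$ to be integers. If $P\le0$ then $\emptyset$ is optimal, and if $c_{\max}=0$ then $\mathcal S$ is optimal. So assume that $P\ge1$ and $c_{\max}\ge1$.

For $\lambda>0$, let $\mathcal X_\lambda$ be the output of the LMP algorithm for the penalties $\pi=\lambda p$, and let $\mathcal X_0=\emptyset$. Taking $\mathcal Y$ in (1.1) to be an optimal partial cover, and cancelling $r\lambda\sum_e p(e)$ from both sides, gives

$$c(\mathcal X_\lambda)\le r\big(\mathrm{OPT}+\lambda\,(p(\mathcal X_\lambda)-P)\big). \tag{2.1}$$

This also holds trivially for $\lambda=0$.

### 2.2 Finding two solutions

The collection $\mathcal X_0$ is infeasible. For $\lambda=c(\mathcal S)+1$ the collection $\mathcal X_\lambda$ is feasible, since otherwise the right side of (2.1) would be negative. Bisect between these two values over the multiples of $\delta=\frac1{4P}$, always keeping an infeasible lower end and a feasible upper end. After polynomially many calls we have a value $\lambda$ for which $\mathcal S_1=\mathcal X_\lambda$ is feasible and $\mathcal S_2=\mathcal X_{\lambda-\delta}$ is not. Define $\alpha\in(0,1]$ by

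$$\alpha\,p(\mathcal S_1)+(1-\alpha)\,p(\mathcal S_2)=P.$$

**Lemma 2.** $\alpha\,c(\mathcal S_1)+(1-\alpha)\,c(\mathcal S_2)\le r(\mathrm{OPT}+\frac14)$.

**Proof.** By (2.1) and $\delta(P-p(\mathcal S_2))\le\frac14$, both solutions satisfy $c(\mathcal S_i)\le r\big(\mathrm{OPT}+\frac14+\lambda(p(\mathcal S_i)-P)\big)$. When these two inequalities are averaged with weights $\alpha$ and $1-\alpha$, the terms in $\lambda$ cancel. ∎

### 2.3 Completing the infeasible solution

Credit the profit of each element covered by $\mathcal S_1$ but not by $\mathcal S_2$ to one set of $\mathcal S_1$ that contains it. Let $w(S)$ be the credit of $S$, and let $W\ge p(\mathcal S_1)-p(\mathcal S_2)>0$ be the total credit. List the sets of positive credit by non-decreasing $c(S)/w(S)$. Form $\mathcal S_3$ by adding to $\mathcal S_2$ the shortest prefix of this list whose credit is at least $\alpha W$.

**Lemma 3.** *$\mathcal S_3$ is feasible, and $c(\mathcal S_3)\le c(\mathcal S_2)+\alpha\,c(\mathcal S_1)+c_{\max}$.*

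**Proof.** The added profit is at least $\alpha W\ge\alpha(p(\mathcal S_1)-p(\mathcal S_2))=P-p(\mathcal S_2)$. The last set of the prefix costs at most $c_{\max}$. The sets before it have total credit less than $\alpha W$. As they have the lowest ratios, their cost per unit of credit is at most that of the whole list, which is at most $c(\mathcal S_1)/W$. Hence they cost at most $\alpha\,c(\mathcal S_1)$. ∎

### 2.4 Choosing the cheaper solution

**Lemma 4.** *Given an $r$-LMP algorithm on $(U,\mathcal S,c)$, with $r\ge1$, a feasible solution of cost at most $\frac43r(\mathrm{OPT}+c_{\max})$ can be found in polynomial time.*

**Proof.** Let $m$ be the smaller of $c(\mathcal S_1)$ and $c(\mathcal S_2)+\alpha\,c(\mathcal S_1)$. Give these two quantities the weights $\alpha^2$ and $1-\alpha$, whose sum is $1-\alpha(1-\alpha)\ge\frac34$. Then

$$\tfrac34\,m\;\le\;\alpha^2c(\mathcal S_1)+(1-\alpha)\big(c(\mathcal S_2)+\alpha\,c(\mathcal S_1)\big)\;=\;\alpha\,c(\mathcal S_1)+(1-\alpha)\,c(\mathcal S_2). \tag{2.2}$$

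By Lemma 2, $m\le\frac43r\cdot\mathrm{OPT}+\frac r3$. By Lemma 3, the cheaper of $\mathcal S_1$ and $\mathcal S_3$ costs at most $m+c_{\max}$. Finally, $\frac r3+c_{\max}\le\frac43r\,c_{\max}$, because $r\ge1$ and $c_{\max}\ge1$. ∎

### 2.5 Removing the additive term

**Proof of Theorem 1.** For each $\mathcal G\subseteq\mathcal S$ with $|\mathcal G|=4$, let $\tau$ be the least cost of a set in $\mathcal G$. Define an instance on the truncation $(U,\mathcal S_{\le\tau},c)$ by setting the profits of the elements covered by $\mathcal G$ to zero and replacing $P$ with $P-p(\mathcal G)$. If this instance is feasible, apply Lemma 4 to it and add $\mathcal G$ to the result, which gives a feasible solution to the original instance. Return the cheapest among these solutions and the feasible collections of at most four sets. This takes polynomial time.

Let $\mathcal O$ be an optimal solution. If $|\mathcal O|\le4$, we return a solution of cost OPT. Otherwise, consider the iteration in which $\mathcal G$ consists of four most expensive sets of $\mathcal O$. Its instance has the feasible solution $\mathcal O\setminus\mathcal G$, of cost $\mathrm{OPT}-c(\mathcal G)$, and each of its sets costs at most $\tau\le\frac14c(\mathcal G)$. The solution obtained therefore costs at most

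$$c(\mathcal G)+\tfrac43r\Big(\mathrm{OPT}-c(\mathcal G)+\tfrac14c(\mathcal G)\Big)=\tfrac43r\cdot\mathrm{OPT}-(r-1)\,c(\mathcal G)\le\tfrac43r\cdot\mathrm{OPT}.\qquad∎$$

## 3 Applications

The LMP algorithms of [6] can be used in Theorem 1 without change. For arbitrary non-negative costs and penalties, Sections 3.4, 4.3 and 4.1 of [6] provide, respectively:

- a $1$-LMP algorithm when the element-set incidence matrix is totally unimodular;
- a $2$-LMP algorithm for *laminar cover*, where the elements are the members of a laminar family of vertex sets, and an edge covers those that contain exactly one of its endpoints;
- an $H(\Delta)$-LMP algorithm when all sets have size at most $\Delta$, where $H(\Delta)=\sum_{i\le\Delta}1/i$.

Each of these classes is closed under deleting sets, so the $\epsilon$ disappears from the corresponding guarantees.

**Corollary 5.** *Generalized partial cover can be approximated in polynomial time within a factor of $\frac43$ for totally unimodular incidence matrices, $\frac83$ for laminar cover, and $\frac43H(\Delta)$ for sets of size at most $\Delta$.*

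Methods that exploit more structure can do better for particular problems. See Mestre [9] for multicut on trees and rectangle stabbing.

## 4 Concluding Remarks

**Fewer guesses.** The proof of Lemma 4 bounds the additive term by $(1+\frac r3)c_{\max}$. Guessing only the most expensive set of $\mathcal O$, of cost $\tau$, thus gives a solution of cost at most $\frac43r\cdot\mathrm{OPT}+(2-r)\tau$. When $r\ge2$, one guessed set is enough.

**The role of truncations.** Truncations enter only in Subsection 2.5. Without them, Lemma 4 still gives the bound $\frac43r(\mathrm{OPT}+c_{\max})$. Neither our argument nor that of [6] shows whether the purely multiplicative guarantee survives when the LMP algorithm may be run only on the original set system.
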